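# How Many Ground Truths Does a Fair Bayesian Estimator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the parameter space of a ranking model must be for a Bayesian estimator (BE) to satisfy the *Condorcet criterion* on $m$ alternatives. We prove that the minimum is exactly $\binom m2+1$ in general, exactly $m(m-1)$ for *neutral* frameworks, and exactly $m!$ when the model is identifiable and every parameter has a unique best alternative. In the last case, every neutral model of minimum size is a generalized Mallows model. Thus ground-truth rankings and Mallows-type noise, which are usually assumed, can be derived from the Condorcet criterion. We also prove that the stronger *Smith criterion* needs no additional parameters in general, but needs exponentially many in a neutral framework.

## 1 Introduction

To obtain a voting rule from statistics, a designer lists the possible ground truths, specifies how votes are generated from each, and elects the alternative with the smallest posterior expected loss [1]. The resulting rule need not respect majorities. Xia [14] showed that it can: the Condorcet criterion is satisfied by suitable BEs of Mallows' model, which has $m!$ parameters, and of a *pair model*, which has only $m(m-1)$.

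The small model has a peculiar feature. It works with a loss function under which each ground truth names one *bad* alternative, and it fails with one under which each ground truth names one *good* alternative [14, Theorem 10]. Yet the usual reason for treating voting as estimation is that there is a correct winner to be found. This suggests two questions.

**Q1.** How many parameters does a BE need in order to satisfy the Condorcet criterion?

**Q2.** If each parameter must name a correct winner, is there any model smaller than Mallows'?

The number of parameters is the number of hypotheses that the designer must entertain, and the number of likelihoods in a direct computation of the posterior. We place no restriction on what a parameter represents. Its distribution over votes and its losses are arbitrary.

**Our Contributions.** We answer both questions exactly, for every $m\ge2$. Call a framework *decisive* if distinct parameters have distinct distributions and each parameter has a unique best alternative. Table 1 collects the results.

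| Frameworks | Condorcet criterion | Smith criterion |
|---|---|---|
| All | $\binom m2+1$ (Thm. 1) | $\binom m2+1$ (Thm. 1) |
| Neutral | $m(m-1)$ (Thm. 2) | between $2^{\lfloor m/2\rfloor-1}$ and $m!$ (Thm. 5) |
| Decisive, neutral or not | $m!$ (Thm. 3, Prop. 1) | $m!$ (Thm. 3, Prop. 1) |

Table 1: The minimum number of parameters of a framework whose BE satisfies each axiom.

Our main result, Theorem 3, answers Q2 in the negative. The pair model is therefore the smallest possible neutral model (Theorem 2), but for $m\ge4$ neither it nor any other model of its size can be made both decisive and Condorcet-consistent. If each parameter may have up to $k$ best alternatives, we still need $m!/(k!\,k^{m-k})$ parameters.

We also study the case of equality. If a decisive framework with a neutral model meets the bound $m!$, then its parameters are the rankings, the best alternative is the top-ranked one, and the noise is generalized Mallows noise (Theorem 4). A characterization of the Kendall-tau distance follows (Corollary 1).

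Finally, neutrality has very different costs for the two axioms. It less than doubles the size needed for the Condorcet criterion, but raises the size needed for the Smith criterion from quadratic to at least exponential. This is the one entry of Table 1 that we do not determine exactly.

**Related Work and Discussions.** The closest work is that of Xia [14], in the setting of Azari Soufiani et al. [1]. It supplies the models that attain $m(m-1)$ and $m!$. Other work studies estimators of particular models [4, 11, 15], or asks which rules are estimators of some model [2, 3, 10]. We know of no earlier work that minimizes the size of the parameter space subject to an axiom.

For maximum likelihood, two ends of Q2 were known. If the parameters are the $m$ alternatives, then the estimator satisfies *consistency* [3], which conflicts with Condorcet's principle [16]. If they are the $m!$ rankings, then Kemeny's rule is an estimator [15]. The proof of Theorem 3 uses only the most likely parameter, so it also applies to maximum likelihood and rules out every size in between.

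Young and Levenglick [16] characterized Kemeny's rule by neutrality, consistency, and a Condorcet condition on adjacent positions of the output ranking. Theorem 4 assumes neither that parameters are rankings nor anything about positions below the winner. Accordingly, its conclusion allows a larger family of models. Lahaie and Shah [6] studied succinct geometric representations of neutral rules, also with rankings as the given outcomes.

Some of our tools are borrowed. Replicating profiles so that parameters are consulted lexicographically is the method of [14, Theorem 4]. Expressing this through faces of a polytope is standard in tropical geometry [7]. The map $J$ below is McGarvey's construction [9], and the losses in Theorem 1 use the usual geometric weights for a decision list [12].

## 2 Preliminaries

There is a set $\mathcal A$ of $m\ge2$ alternatives. We write $\mathcal L(\mathcal A)$ for its rankings, $S(\mathcal A)$ for its permutations, and $W_j$ for the $j$-th alternative of a ranking $W$. A profile $P$ is identified with its vector of vote counts in $\mathbb R^{\mathcal L(\mathcal A)}$.

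Let $\Lambda(\mathcal A)$ be the space of antisymmetric real matrices indexed by $\mathcal A$, with inner product $\langle v,w\rangle=\sum_{\{a,b\}}v(a,b)w(a,b)$. The matrix $e_{ab}$ has $1$ at $(a,b)$, $-1$ at $(b,a)$, and zeros elsewhere. Let $h_{ab}(V)$ be $1$ if $a\succ_V b$ and $-1$ if $b\succ_V a$. The *margins* $w_x\in\Lambda(\mathcal A)$ of $x\in\mathbb R^{\mathcal L(\mathcal A)}$ are given by $w_x(a,b)=\langle h_{ab},x\rangle$.

A nonempty set $D\subseteq\mathcal A$ is *dominant* in $w$ if $w(a,b)>0$ for all $a\in D$ and $b\notin D$. If $\{a\}$ is dominant, then $a$ is the *Condorcet winner*. An irresolute voting rule $r$ satisfies

- the *Condorcet criterion*, if $r(P)=\{a\}$ whenever $a$ is the Condorcet winner of $w_P$;
- the *Smith criterion* [13], if $r(P)\subseteq D$ whenever $D$ is dominant in $w_P$.

The second axiom implies the first.

A *framework* $\mathcal F$ consists of a finite parameter space $\Theta$, a distribution $\pi_\theta$ on $\mathcal L(\mathcal A)$ for each $\theta\in\Theta$, and a loss function $L:\Theta\times\mathcal A\to\mathbb R$. The first two components are its *model*, and $|\Theta|$ is its *size*. Votes are i.i.d. given $\theta$. The rule $\mathrm{BE}_{\mathcal F}$ selects all minimizers of
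$$\mathrm{EL}(a|P)=\sum_{\theta\in\Theta}\pi_\theta(P)L(\theta,a),$$
which is the unnormalized posterior expected loss under the uniform prior. Any other positive prior can be absorbed into $L$.

Following [14], a model is *neutral* if $S(\mathcal A)$ acts on $\Theta$ with $\pi_{\sigma\theta}(\sigma V)=\pi_\theta(V)$. The framework is *neutral* if also $L(\sigma\theta,\sigma a)=L(\theta,a)$. *Parameter connectivity* means that the action is transitive.

**Definition 1.** *The* best alternatives *of $\theta$ are the minimizers of $L(\theta,\cdot)$. A framework is* $k$-decisive *if the distributions $\pi_\theta$ are distinct and each parameter has at most $k$ best alternatives. It is* decisive *if it is $1$-decisive.*

Without distinct distributions the definition would be empty. Any $\theta$ could be replaced by $m$ copies, where copy $a$ gives loss $L(\theta,a)-C$ to $a$ and $0$ to the others, for a large constant $C$.

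**Definition 2 (Generalized Mallows model [5]).** *Given $s_2,\dots,s_m>0$ and a ranking $W$, define $v_W\in\Lambda(\mathcal A)$ by $v_W(W_i,W_j)=s_j$ for $i<j$. The model has parameter space $\mathcal L(\mathcal A)$ and*
$$\pi_W(V)\propto \exp\langle v_W,w_V\rangle\propto\prod_{j=2}^m\varphi_j^{\,I_j(V,W)},$$
*where $\varphi_j=e^{-2s_j}$ and $I_j(V,W)=\#\{i<j: W_j\succ_V W_i\}$.*

The normalizing factor does not depend on $W$, and $W$ is the unique mode of $\pi_W$. Equal dispersions $\varphi_j$ give Mallows' model [8]. The *top loss* of $a$ under $W$ is $0$ if $a=W_1$ and $1$ otherwise.

Let $Je_{ab}\in\mathbb R^{\mathcal L(\mathcal A)}$ be the vector with value $\frac1{2(m-1)!}$ on rankings where $a$ is immediately above $b$, the opposite value where $b$ is immediately above $a$, and $0$ elsewhere. This defines a linear map $J$ on $\Lambda(\mathcal A)$ that commutes with permutations, as does its adjoint $J^*$. Pairing rankings by the swap of $a$ and $b$ gives
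$$w_{Jw}=w,\qquad J^*h_{ab}=e_{ab},\qquad J^*\mathbf 1=0,\tag{1}$$
where $\mathbf 1$ is the all-ones vector. In particular, the $\binom m2$ vectors $h_{ab}$, one for each unordered pair, are linearly independent. Note also that $w_{\mathbf 1}=0$.

A matrix $v$ is a *gradient* if $v(a,b)=f(a)-f(b)$ for some $f$. Gradients form a subspace orthogonal to every $e_{ab}+e_{bc}+e_{ca}$. A gradient whose row sums vanish is zero.

## 3 Bayesian Estimators in Large Electorates

All our lower bounds use a geometric description of a BE on large profiles.

Let $X$ be a finite subset of a Euclidean space. A vector $w$ *exposes* $v$ in $X$ if $v$ is the unique maximizer of $\langle\cdot,w\rangle$ on $X$. It is *generic* if $\langle\cdot,w\rangle$ is injective on $X$. Throughout, $\epsilon>0$ is sufficiently small, so that $w_0+\epsilon w_1+\epsilon^2w_2$ orders $X$ lexicographically by $w_0$, $w_1$ and $w_2$. This vector is generic if one of the $w_i$ is.

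**Definition 3.** *A* system *is such a set $X$ together with losses $\ell:X\times\mathcal A\to\mathbb R$. Let*
$$X_{ab}=\{v\in X:\ell(v,a)\ne\ell(v,b)\}.$$
*At a generic $w$, we say that $a$* outranks *$b$ if $X_{ab}\neq\emptyset$ and the point $v$ exposed in $X_{ab}$ has $\ell(v,a)<\ell(v,b)$. A* winner *is an alternative that is not outranked.*

Equivalently, the winners minimize $\sum_v\ell(v,a)e^{t\langle v,w\rangle}$ for all large $t$. In particular, winners exist, and each minimizes $\ell(v,\cdot)$ for the point $v$ exposed in $X$.

The *system of a framework* is
$$U=\{\log\pi_\theta:\pi_\theta\text{ has full support}\},\qquad \ell(u,a)=\sum_{\theta:\,\log\pi_\theta=u}L(\theta,a).$$
Clearly $|U|\le|\Theta|$. We write $x>0$ if all coordinates of $x$ are positive.

**Lemma 1.** *Suppose $\mathrm{BE}_{\mathcal F}$ satisfies the Condorcet (respectively, Smith) criterion. At every generic $x>0$, the winners of $U$ lie in every dominant singleton (respectively, dominant set) of $w_x$.*

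**Proof:** Small perturbations preserve the winners and keep dominant sets dominant, so we may assume that $x$ is rational. If $tx$ is integral, then it is a profile containing every ranking. Hence $\mathrm{EL}(a|tx)=\sum_{u\in U}\ell(u,a)e^{t\langle u,x\rangle}$. For large such $t$, the set $\mathrm{BE}_{\mathcal F}(tx)$ is the set of winners at $x$. □

In particular, the Condorcet criterion forces every $U_{ab}$ to be nonempty.

**Lemma 2.** *Suppose $\mathrm{BE}_{\mathcal F}$ satisfies the Condorcet criterion. For any $a\neq b$, two points of $U$ differ by a nonzero multiple of $h_{ab}$.*

**Proof:** Consider the vectors $x>0$ such that $w_x(a,b)=0$ and $\{a,b\}$ is dominant in $w_x$. They form a relatively open subset of the hyperplane $h_{ab}^\perp$. It is nonempty because it contains $\mathbf 1+Jw$ for a suitable small $w$.

If no difference of distinct points of $U$ is parallel to $h_{ab}$, then this set contains a generic $x$. The vectors $x+\epsilon Je_{ab}$ and $x-\epsilon Je_{ab}$ then have the same winners. Their Condorcet winners are $a$ and $b$, contradicting Lemma 1. □

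## 4 Frameworks with Arbitrary Loss Functions

**Theorem 1.** *The minimum size of a framework whose BE satisfies the Condorcet criterion is $\binom m2+1$. The same holds for the Smith criterion.*

**Proof:** By Lemma 2, the affine hull of $U$ has dimension at least $\binom m2$. This gives the lower bound.

For the upper bound, write $\mathcal A=\{a_1,\dots,a_m\}$. The parameters are a default $0$ and the pairs $ij$ with $i<j$. Under $\pi_0$, a vote is uniformly random with probability $\frac2{m+1}$, and is $a_1\succ\dots\succ a_m$ otherwise. Thus $\pi_0(a_j\succ a_i)=\frac1{m+1}$ for $i<j$. Let
$$\pi_{ij}(V)=\pi_0(V)\,m^{-h_{a_ia_j}(V)}.$$
This is a distribution because $\frac m{m+1}\cdot\frac1m+\frac1{m+1}\cdot m=1$.

Put $\delta=\frac1{m+1}$. Let $L(0,a_i)=-m\delta^i$ and $L(ij,a_i)=\delta^i$, and let all other losses be $0$. Then
$$\frac{\mathrm{EL}(a_i|P)}{\pi_0(P)}=\delta^i\Big(\sum_{j>i}m^{-w_P(a_i,a_j)}-m\Big).\tag{2}$$
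Call $a_i$ *safe* if $w_P(a_i,a_j)\ge0$ for all $j>i$. The alternative $a_m$ is always safe. The value (2) lies in $[-m\delta^i,-\delta^i]$ if $a_i$ is safe, and is nonnegative otherwise. Since $m\delta<1$, the BE selects exactly the first safe alternative, say $a_i$.

Let $D$ be dominant and let $a_j$ be its last member. Then $a_j$ is safe, so $i\le j$. If $a_i\notin D$, then $i<j$ and $a_j$ beats $a_i$, which is impossible because $a_i$ is safe. Hence the Smith criterion holds. □

This construction depends on an order of the alternatives. The next theorem gives the exact cost of treating them equally.

**Theorem 2.** *The minimum size of a neutral framework whose BE satisfies the Condorcet criterion is $m(m-1)$.*

**Proof:** The upper bound is due to Xia [14]. The pair model has a parameter $bc$ for each ordered pair of distinct alternatives. The probability $\pi_{bc}(V)$ is proportional to $1$ if $b\succ_Vc$ and to $\varphi$ otherwise. Give loss $1$ to $c$ and $0$ to the others. Then $\mathrm{EL}(a|P)\propto\sum_{b\neq a}\varphi^{w_P(a,b)/2}$. This sum is at most $(m-1)\varphi^{1/2}$ for a Condorcet winner and at least $\varphi^{-1/2}$ for each of its rivals. So any $0<\varphi<\frac1{m-1}$ works.

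For the lower bound, Theorem 1 covers $m=2$. By neutrality, the set $J^*U$ is invariant under $S(\mathcal A)$. By Lemma 2 and (1), two of its points differ by a nonzero multiple of $e_{ab}$. The following lemma therefore completes the proof.

**Lemma 3.** *Let $m\ge3$, $v\in\Lambda(\mathcal A)$, and $v'=v+te_{ab}$ with $t\ne0$. Then $v$ or $v'$ has at least $m(m-1)$ images under $S(\mathcal A)$.*

**Proof:** Suppose both stabilizers have order greater than $(m-2)!$. Each then has at most two orbits on $\mathcal A$, because $i!\,j!\,l!\le(m-2)!$ for positive integers with $i+j+l=m$.

*Claim. If $g\in\{v,v'\}$ is not a gradient, then its stabilizer $G$ has an orbit $O$ equal to $\mathcal A\setminus\{a\}$ or $\mathcal A\setminus\{b\}$. Moreover, the restriction $g|_O$ is nonzero and has zero row sums.*

Suppose first that $G$ has orbits of sizes $j$ and $m-j$, both at least $2$. Since $|G|>(m-2)!\ge j!(m-j)!/2$, the group $G$ is the full product of the two symmetric groups. Then $g$ vanishes within each orbit and is constant from one orbit to the other, so it is a gradient.

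Hence $G$ has an orbit $O$ with $|O|\ge m-1$. If there is an alternative outside $O$, its row is constant on $O$. So $g|_O\neq0$, as otherwise $g$ would be a gradient. The row sums of $g|_O$ are equal and add up to zero, so they vanish. This forces $|O|\ge3$.

The row sums of $g$ itself are constant on $O$. If $a,b\in O$, then the row sums of the other matrix $g\pm te_{ab}$ take three values on $O$, and its stabilizer has at least three orbits. This contradiction proves the claim.

Since $e_{ab}$ is not a gradient, one of $v,v'$ is not a gradient. After renaming, assume that it is $v$ and that its orbit is $O=\mathcal A\setminus\{b\}$. Then $v'|_O=v|_O$ is not a gradient, so the claim applies to $v'$ as well. The orbit for $v'$ is not $O$, because the row sum of $v'$ at $a$ differs from those at the other members of $O$. So it is $\mathcal A\setminus\{a\}$, and $v'(a,\cdot)$ is constant on this set.

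Row $a$ of $v|_O$ is therefore constant off the diagonal. It has sum zero, so it vanishes. Transitivity on $O$ gives $v|_O=0$, a contradiction. This proves the lemma and the theorem. □

## 5 Decisive Frameworks and Mallows' Model

We now prove the main theorem.

**Theorem 3.** *Let $1\le k\le m$. A $k$-decisive framework whose BE satisfies the Condorcet criterion has size at least $\dfrac{m!}{k!\,k^{m-k}}$. In particular, a decisive one has size at least $m!$.*

**Proof:** For a finite nonempty $X\subset\Lambda(\mathcal A)$, let $X[a]$ be the set of points exposed in $X$ by some $w$ whose Condorcet winner is $a$. We say that $X$ is *$k$-separating* if each point belongs to at most $k$ of the sets $X[a]$. We first extract such a set from the framework.

**Lemma 4.** *Let $x>0$ satisfy $w_x=0$. Let $Y$ be the set of maximizers of $\langle\cdot,x\rangle$ on $U$, and let $X=J^*Y$. For each $v\in X$ there is a parameter $\theta$ with $J^*\log\pi_\theta=v$ such that every $a$ with $v\in X[a]$ is a best alternative of $\theta$. In particular, $X$ is $k$-separating.*

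**Proof:** Fix $y$ generic for $U$. Among the points of $Y$ mapped to $v$, let $u$ maximize $\langle\cdot,y\rangle$. Since the distributions are distinct, $u=\log\pi_\theta$ for a unique $\theta$, and $\ell(u,\cdot)=L(\theta,\cdot)$.

Suppose $w$ exposes $v$ and has Condorcet winner $a$. The vector $x+\epsilon Jw+\epsilon^2y$ is positive and generic, and it exposes $u$ in $U$. Its margins $\epsilon w+\epsilon^2w_y$ have Condorcet winner $a$. By Lemma 1, $a$ is the winner, so it minimizes $\ell(u,\cdot)$. □

The key step is that the points of $X[a]$ must be numerous enough to handle the whole election among the *other* alternatives. Restrict the matrices of $X$ to $\mathcal A\setminus\{a\}$, and let $X^{-a}$ be the vertex set of the convex hull of these restrictions. The *fiber* of $\bar v\in X^{-a}$ is the set of points of $X$ that restrict to $\bar v$.

**Lemma 5.** *Every point of $X^{-a}$ is the restriction of a point of $X[a]$. If $X$ is $k$-separating, then so is $X^{-a}$.*

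**Proof:** Choose $y=\sum_{c\ne a}y_ce_{ac}$, with all $y_c>0$, such that $\langle\cdot,y\rangle$ is injective on each fiber. Fix $\bar v\in X^{-a}$. Let $v^+$ and $v^-$ be the points of its fiber with the largest and the smallest value of $\langle\cdot,y\rangle$.

Let $w\in\Lambda(\mathcal A\setminus\{a\})$ be any vector exposing $\bar v$, and extend it by zeros. Then $w+\epsilon y$ exposes $v^+$ and has Condorcet winner $a$. This proves the first statement.

If $w$ has Condorcet winner $b$ on $\mathcal A\setminus\{a\}$, then $w-\epsilon y$ has Condorcet winner $b$ on $\mathcal A$ and exposes $v^-$. Thus $\bar v\in X^{-a}[b]$ implies $v^-\in X[b]$. The point $v^-$ depends on neither $w$ nor $b$, so there are at most $k$ such $b$. □

For a $k$-separating set $X$, Lemma 5 gives
$$k|X|\ \ge\ \sum_{a\in\mathcal A}|X[a]|\ \ge\ \sum_{a\in\mathcal A}|X^{-a}|.\tag{3}$$
Each $X^{-a}$ is $k$-separating on $m-1$ alternatives. Induction from the trivial bound $|X|\ge1$ at $m=k$ yields $|X|\ge\prod_{j=k+1}^m (j/k)$. The theorem follows from Lemma 4 with $x=\mathbf 1$. □

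The next proposition shows that $m!$ is attained by neutral frameworks, even under the Smith criterion. The case $\rho=1$ also follows from the known fact that the BE of Mallows' model refines Kemeny's rule when the dispersion is small [1, 11].

**Proposition 1.** *Let $\rho\ge1$ and $0<\varphi<1/(m-1)!$. The generalized Mallows model with $\varphi_j=\varphi^{\rho^{j-2}}$, together with the top loss, is neutral and decisive, and its BE satisfies the Smith criterion.*

**Proof:** Only the last assertion needs an argument. We have $s_{j+1}=\rho s_j$. Up to an additive constant, $\log\pi_W(P)$ is the score
$$\sum_{j=2}^m s_j\sum_{i<j}w_P(W_i,W_j).$$
Let $D$ be dominant. Suppose $W_1\notin D$, and let $a=W_p$ be the highest member of $D$ in $W$.

Let $\Sigma$ be the sum of the terms with $j<p$. Reordering the first $p-1$ alternatives changes only $\Sigma$, whose average over these reorderings is zero. Reorder them to maximize $\Sigma$. The score does not decrease, and now $\Sigma\ge0$.

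Next move $a$ to the top. The terms with $j>p$ are unchanged. Since $a$ beats every alternative it passes, the other terms sum to at most $\Sigma-s_2$ before the move and to at least $\rho\Sigma+s_2$ after it. The score thus increases by at least $2s_2$.

Hence $\pi_W(P)\le\varphi M$ for the original $W$, where $M$ is the maximum likelihood. So $M$ is attained by a ranking whose top is in $D$, while the rankings with any given top $b\notin D$ have total likelihood at most $(m-1)!\,\varphi M<M$. No such $b$ is selected. □

Conversely, every neutral model of this size has the same form. Proposition 1 shows that the dispersions in the conclusion need not be equal.

**Theorem 4.** *Let $\mathcal F$ be a decisive framework with a neutral model, and suppose that its BE satisfies the Condorcet criterion. Suppose that $|\Theta|\le m!$, which holds in particular under parameter connectivity. Then, after renaming parameters, the model is a generalized Mallows model with $1>\varphi_2\ge\dots\ge\varphi_m>0$, and the best alternative of $W$ is $W_1$.*

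**Proof:** We first classify the symmetric cases of equality in (3).

**Lemma 6.** *Let $X\subset\Lambda(\mathcal A)$ be $1$-separating and invariant under $S(\mathcal A)$, with $|X|=m!$. Then there are $0<s_2\le\dots\le s_m$ such that $X=\{v_W:W\in\mathcal L(\mathcal A)\}$ and $v_W\in X[W_1]$ for all $W$.*

**Proof:** We use induction on $m$. For $m=2$ we have $X=\{\pm s_2e_{ab}\}$. Let $m\ge3$.

Equality holds throughout (3). So the sets $X[a]$ partition $X$, each $X^{-a}$ has size $(m-1)!$, and restriction is a bijection from $X[a]$ to $X^{-a}$. By induction, $X^{-a}$ has one point for each ranking of $\mathcal A\setminus\{a\}$. Denote its weights by $0<s_3\le\dots\le s_m$. By symmetry they do not depend on $a$.

Let $g_W$ be the point of $X[W_1]$ whose restriction corresponds to $W_2\succ\dots\succ W_m$. Then $\sigma g_W=g_{\sigma W}$. Hence there are constants $t_2,\dots,t_m$ such that, for all $W$,
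$$g_W(W_1,W_j)=t_j,\qquad g_W(W_i,W_j)=s_j\quad(2\le i<j).$$
It remains to prove that $t_j=s_j$ for $j\ge3$ and that $0<t_2\le s_3$.

Fix $W$ and write $a=W_1$, $b=W_2$. By induction, the restriction of $g_W$ is exposed by some $w\in\Lambda(\mathcal A\setminus\{a\})$ with Condorcet winner $b$. Choose $y=\sum_{c\notin\{a,b\}}y_ce_{ac}$, with all $y_c>0$, such that points of $X$ with equal values of $\langle\cdot,y\rangle$ agree on all these pairs $\{a,c\}$.

The vectors $w+\epsilon y+\epsilon^2e_{ab}$ and $w+\epsilon y-\epsilon^2e_{ab}$ have Condorcet winners $a$ and $b$. They expose points in the fiber containing $g_W$ that agree outside the pair $\{a,b\}$. The first point lies in $X[a]$, so it is $g_W$. The second lies in $X[b]$, so it is a different point $g_{W'}$ with $W'_1=b$. Thus
$$g_W(a,b)>g_{W'}(a,b),\qquad g_W=g_{W'}\text{ on all other pairs}.\tag{4}$$
Because the $s_j$ are positive, $W'$ orders $W_3,\dots,W_m$ as $W$ does. Let $p$ be the position of $a$ in $W'$.

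Suppose $p\ge3$. Applying (4) to $(b,W_3)$ and $(a,W_3)$ gives $t_2=s_3$ and $t_3=-s_p<0$.

- If $p\ge4$, the pair $(b,W_4)$ gives $t_3=s_4>0$, a contradiction.
- If $p=3$, then $g_{W'}(a,b)=-t_3=s_3=t_2=g_W(a,b)$, contradicting (4).

So $p=2$. The pairs $(a,W_j)$ now give $t_j=s_j$ for $j\ge3$, and the inequality in (4) gives $t_2>0$.

Finally, restrict $g_W$ and $g_{W'}$ to $\mathcal A\setminus\{W_3\}$. Outside the pair $\{a,b\}$, both agree with the vertex of $X^{-W_3}$ for the ranking $a\succ b\succ W_4\succ\dots\succ W_m$. At $(a,b)$ they have entries $t_2$ and $-t_2$, while the vertex has entry $s_3$. A vertex cannot lie strictly between them, so $t_2\le s_3$. Put $s_2=t_2$. □

We return to the framework. For every $x>0$ with $w_x=0$, the set $J^*Y$ in Lemma 4 has at least $m!$ points. Therefore $Y=U$, and $\theta\mapsto J^*\log\pi_\theta$ is a bijection from $\Theta$ to $X=J^*U$.

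These vectors $x$ span $\{x:w_x=0\}$, and differences of points of $U$ are orthogonal to all of them. So these differences lie in the span of the $h_{ab}$. By neutrality, the average of $U$ is a constant vector $\lambda\mathbf 1$. Hence each $u\in U$ has the form $u(V)=\lambda+\langle v,w_V\rangle$, and $v=J^*u$ by (1).

Lemma 6 identifies these matrices $v$ with the $v_W$, and Lemma 4 shows that $W_1$ is the best alternative of the corresponding parameter. □

**Corollary 1.** *Let $d$ be a metric on $\mathcal L(\mathcal A)$ that is invariant under renaming alternatives, and let $\pi_W(V)\propto\varphi^{d(V,W)}$ with $0<\varphi<1$. Suppose some loss function with unique best alternatives gives a BE that satisfies the Condorcet criterion. Then $d$ is a multiple of the Kendall-tau distance $\sum_jI_j$.*

**Proof:** The unique mode of $\pi_W$ is $W$. So the framework is decisive, and by Theorem 4, $\pi_W$ is the generalized Mallows distribution centered at $W$. Hence $d(V,W)=C\sum_js_jI_j(V,W)$ for a constant $C>0$.

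For $j\ge3$, obtain $V$ from $W$ by raising $W_j$ two places. Then $d(V,W)=2Cs_j$ and $d(W,V)=C(s_{j-1}+s_j)$. Thus all $s_j$ are equal. □

## 6 Neutral Frameworks and the Smith Criterion

In Theorem 1 and Proposition 1, the Smith criterion needs no more parameters than the Condorcet criterion. For neutral frameworks with arbitrary losses, the two axioms are far apart.

**Theorem 5.** *The minimum size of a neutral framework whose BE satisfies the Smith criterion is at least $2^{\lfloor m/2\rfloor-1}$ and at most $m!$.*

**Proof:** The upper bound is Proposition 1. For the lower bound we delete two alternatives at a time. Deletion need not preserve the neutrality of the losses, so we use a weaker symmetry.

A system $(X,\ell)$ in $\Lambda(\mathcal A)$ is a *symmetric Smith system* if

(i) $\sigma X_{ab}=X_{\sigma(a)\sigma(b)}$ for all $\sigma$ and all $a\ne b$; and

(ii) at every generic $w$, every winner lies in every dominant set of $w$.

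By (ii), we have $|X|\ge2$ and every $X_{ab}$ is nonempty. So at a generic $w$ there is a single winner, and it outranks all other alternatives.

The first lemma lets us pass to a face of a system.

**Lemma 7.** *Let $(X,\ell)$ be a system in a space $E$. Let $R\subseteq\mathcal A$, let $T:\Lambda(R)\to E$ be linear, and let $x,y\in E$ with $y$ generic. Let $Y$ be the set of maximizers of $\langle\cdot,x\rangle$ on $\bigcup_{a,b\in R}X_{ab}$, and suppose that $Y$ meets $X_{ab}$ for all distinct $a,b\in R$. Then $X'=T^*Y$ can be given losses on $R$ such that:*

*(a) $X'_{ab}=T^*(Y\cap X_{ab})$;*

*(b) for generic $w$, the outranking relation of $X'$ at $w$ is that of $X$ at $x+\epsilon Tw+\epsilon^2y$, restricted to $R$.*

**Proof:** For a sufficiently large $t$, define
$$\ell'(v',a)=\sum_{v\in Y:\,T^*v=v'}\ell(v,a)e^{t\langle v,y\rangle}.$$
If no point of $Y\cap X_{ab}$ maps to $v'$, then $\ell'(v',a)=\ell'(v',b)$. Otherwise, let $v$ be the point of this kind with the largest $\langle v,y\rangle$. Then $\ell'(v',a)-\ell'(v',b)$ has the sign of $\ell(v,a)-\ell(v,b)$. This proves (a).

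The point exposed in $X_{ab}$ by $x+\epsilon Tw+\epsilon^2y$ is found by restricting to $Y\cap X_{ab}$, maximizing $\langle T^*v,w\rangle$, and then maximizing $\langle v,y\rangle$. This proves (b). □

Apply Lemma 7 to the system $U$ of the framework, with $R=\mathcal A$, $T=J$, $x=\mathbf 1$ and any generic $y$. The set $Y$ is nonempty and invariant under $S(\mathcal A)$, so it meets every $U_{ab}$. Part (a) gives (i), while part (b) and Lemma 1 give (ii). We obtain a symmetric Smith system with at most $|\Theta|$ points.

The next lemma says that in such a system, the comparison of two alternatives must involve a margin between two others.

**Lemma 8.** *If $m\ge6$, then every symmetric Smith system has a point $v\in X_{ab}$ with $v(c,d)\ne0$ for some distinct $a,b,c,d$.*

**Proof:** Suppose instead that
$$\text{every }v\in X_{ab}\text{ vanishes on all pairs disjoint from }\{a,b\}.\tag{5}$$
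For distinct $a,b,c,d$, let $\mu=\max_{v\in X_{ab}}\big(v(a,c)-v(a,d)\big)$. By (i), $\mu$ does not depend on the four alternatives. Exchanging $c$ and $d$ shows that $\mu\ge0$.

*Case 1: $\mu=0$.* Then for all $a\ne b$ and $v\in X_{ab}$, the rows $v(a,\cdot)$ and $v(b,\cdot)$ are each constant outside $\{a,b\}$.

Fix distinct $a,b,c$ and let $v\in X_{ab}$. Then $v$ lies in $X_{ac}$ or $X_{bc}$, say in $X_{ac}$. Row $a$ is constant outside $\{a,b\}$ and outside $\{a,c\}$, hence on $\mathcal A\setminus\{a\}$. Row $b$ is constant outside $\{a,b\}$, and this constant is zero by (5) for $X_{ac}$. Together with (5) for $X_{ab}$, this shows that $v$ is a multiple of $\sum_{d\ne a}e_{ad}$.

So all points of $X_{ab}$ are gradients, and they are orthogonal to $q=e_{ab}+e_{bc}+e_{ca}$. Choose $w$ with $0<w(a,b)<1$ and $w(a,d),w(b,d)>1$ for all $d\notin\{a,b\}$, such that $w$ and $w-q$ are generic. These two vectors expose the same point in $X_{ab}$, but their Condorcet winners are $a$ and $b$. This contradicts (ii).

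*Case 2: $\mu>0$.* Take a set $D=\{c_0,\dots,c_4\}$, with indices modulo $5$, and an alternative $z\notin D$. Let $q=\sum_ie_{c_ic_{i+1}}$. Choose a generic $y$ in which $D$ is dominant and $y(c_{i-2},c_i)>0$ for all $i$. Then $D$ is dominant in $q+\epsilon y$, so the winner there is some $a=c_i$. Put
$$b=c_{i-2},\qquad q'=e_{c_{i-1}a}+e_{ac_{i+1}},\qquad O=\mathcal A\setminus\{c_{i-1},a,c_{i+1}\}.$$
The set $O$ contains $b$ and $z$, and has at least three members.

For every $o\in O$, the maximum of $\langle\cdot,q'\rangle$ on $X_{ao}$ is $\mu>0$. A maximizer $v$ is therefore nonzero on a pair disjoint from $O$. By (5), $\ell(v,\cdot)$ is constant on $O$. Hence the set $Z$ of maximizers is the same for all $o\in O$. Every pair misses some $o\in O$, so (5) also shows that points of $Z$ vanish on all pairs not containing $a$.

Let $v^*$ be the point exposed in $Z$ by $y$. By (5), $\langle v,q\rangle=\langle v,q'\rangle$ for $v\in X_{az}$. So $q+\epsilon y$ exposes $v^*$ in $X_{az}$. Since $a$ is the winner,
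$$\ell(v^*,a)<\ell(v^*,z)=\ell(v^*,b).\tag{6}$$

Now choose a generic $y'$ with Condorcet winner $b$ that is close enough to $y$, on the pairs containing $a$, to expose $v^*$ in $Z$. This is possible because $y(b,a)>0$. Row $b$ of $q'$ is zero, so $b$ is the Condorcet winner of $q'+\epsilon y'$. But this vector exposes $v^*$ in $X_{ab}$, so $a$ outranks $b$ by (6). This contradicts (ii). □

Let $N(m)$ be the minimum size of a symmetric Smith system on $m$ alternatives, and let $X$ be such a system with $m\ge6$. Take $c,d$ from Lemma 8 and put $R=\mathcal A\setminus\{c,d\}$.

The set $\bigcup_{a,b\in R}X_{ab}$ is invariant under the exchange of $c$ and $d$, which negates $v(c,d)$. So the maximum of $v(c,d)$ on this set is positive, and the set $Y$ of maximizers is disjoint from its image under the exchange. Hence $|X|\ge2|Y|$. Moreover, $Y$ is invariant under $S(R)$, so it meets $X_{ab}$ for all distinct $a,b\in R$.

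Apply Lemma 7 with $x=e_{cd}$, with $T$ the extension by zeros, and with a generic $y$ in which $R$ is dominant. The resulting system $X'$ satisfies (i) by part (a).

To check (ii), let $D\subseteq R$ be dominant in a generic $w\in\Lambda(R)$. Then $D$ is dominant in $e_{cd}+\epsilon Tw+\epsilon^2y$. The winner of $X$ at this vector lies in $D$ and outranks all other alternatives. By part (b), it is also the winner of $X'$ at $w$.

Therefore $N(m)\ge2N(m-2)$ for $m\ge6$. Since $N(m)\ge2$ for $2\le m\le5$, the theorem follows. □

## 7 Future Work

The main remaining problem is the gap in Theorem 5: does a neutral framework need $2^{\Omega(m\log m)}$ parameters for the Smith criterion? Theorems 2 and 5 assume that the framework is neutral. Do they still hold if only its BE is neutral? The construction in [14, Theorem 3] does not settle this, because it multiplies the size by $m!$. We also do not know the exact minimum for $k$-decisive frameworks with $1<k<m-1$, or exactly which dispersion vectors can occur in Theorem 4.
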